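\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nz}{\mathsf{d}}
\newcommand{\mx}{\mathsf{m}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Af}{$(\mathbf{A}_f)$}
\newcommand{\AZ}{$(\mathbf{A}_Z)$}
\newcommand{\Ap}{$(\mathbf{A}_+)$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Cost of Small Basis Risk in Tracking a Ratcheting Capital Benchmark}
\author{Claude}
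\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the finite horizon problem of Bo, Liao and Yu, a fund is kept above a non-decreasing benchmark at the least expected cost of capital injection. This paper asks how the cost changes when the factor driving the benchmark has correlation $\sqrt{1-\eps^2}$, rather than one, with the traded assets. We assume a non-zero risk premium, smooth coefficients, and a positive benchmark growth rate that has negative moments of all orders and is still exposed to the factor at the horizon. For an initial surplus below the superhedging threshold of the complete market, the extra cost is shown to be asymptotic to $\kappa\,\eps(\ln 1/\eps)^{-3/2}$, in contrast with the order $\eps^2$ known from utility-based hedging. The constant $\kappa>0$ is expressed through a reflected Brownian motion and the solution of the inverse first-passage problem for a Weibull law. The cost at and above the threshold is also estimated. For a geometric Brownian index whose drift exceeds that of its hedge, the same analysis gives the rate $\eps(\ln 1/\eps)^{-1/2}$ with its exact constant.
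\end{abstract}

\section{Introduction}

\cite{BLY} proposed to measure the performance of a fund by the outside capital needed to keep it above a benchmark at all times. Their benchmark ratchets upwards at a rate set by a diffusion factor, and the horizon is finite. They represented the dual value function by a reflected Brownian motion and found a wealth threshold above which no capital is needed. The formulation has since been combined with consumption in \cite{BHYa}, \cite{BHYb} and \cite{BHYY}. The solution in \cite{BLY} relies on the factor being spanned by the traded assets. Yet the benchmarks that motivate the model, such as consumer prices or education costs, can only be hedged approximately. The present paper asks what a small amount of this basis risk costs.

For utility maximization the corresponding question has a familiar answer. If the hedging instrument has correlation $\sqrt{1-\eps^2}$ with the risk, then values and prices move by $O(\eps^2)$, see \cite{Davis} and \cite{Monoyios}. Regular expansions also hold for small positions in non-traded claims, see \cite{Henderson}, \cite{KS06} and, to fourth order, \cite{AKS}. For tracking with capital injection, the closest work known to us is \cite{BHYc}. It solves an infinite horizon problem with an unhedgeable geometric Brownian index in closed form, and in the case recalled in Section~\ref{sec:ex} its formula again gives a correction $O(\eps^2)$.

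We show that the finite horizon problem behaves differently. Suppose that the risk premium is non-zero and that the regularity, positivity and non-degeneracy conditions of Theorem~\ref{thm:main} hold. Below the superhedging threshold, the extra cost is then asymptotic to
\[
\kappa\,\frac{\eps}{(\ln 1/\eps)^{3/2}},
\]
and we identify $\kappa>0$. At the threshold the cost is $\eps\exp\{-(c+o(1))\sqrt{\ln 1/\eps}\}$ with an explicit $c$. Above the threshold it is smaller than every power of $\eps$.

The mechanism is as follows. Near the horizon, the optimally managed fund holds almost exactly what it still has to pay. With time $s$ left, it can release cash of order $\eps$ by staking its holdings on an event of probability close to $\eps$. That event is a large adverse move of the market, which is much less likely under the physical measure than under the pricing measure. The expected injection per unit of released cash is therefore only about $\exp\{-|\lambda|\sqrt{2s\ln 1/\eps}\}$, where $\lambda$ is the market price of risk. This price rises to one within a final period of length of order $1/\ln(1/\eps)$. During that period the manager has to buy a reserve against the unhedgeable shocks, at a rising price and without resale. The reserve levels in this inventory problem are given by the boundary whose Brownian first-passage time has a Weibull law.

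Several tools are taken from earlier work. Dual variables with a non-increasing factor go back to \cite{HP} and \cite{EJ}. Giving up a liability on expensive events is the idea of efficient hedging in \cite{FL}. The inventory problem is a multi-order newsvendor problem as in \cite{WAK}. The inverse first-passage problem was solved by \cite{Anulova} and \cite{CCCS}, and related to optimal stopping by \cite{EkJ}. Our Proposition~\ref{prop:inv} is essentially an integrated form of their discrete scheme, in the spirit of the link between stopping and monotone followers in \cite{KS84}. We also use an extremal property proved by \cite{BEES}. The new results are the expansions for the tracking problem. They are proved by constructing portfolios and dual processes whose values match, so no regularity of the incomplete market HJB equation is needed.

The paper proceeds as follows. Section~\ref{sec:model} sets up the model and recalls the complete market solution. Section~\ref{sec:aux} reduces the problem to auxiliary ones. Section~\ref{sec:ifp} introduces the function that enters $\kappa$. The expansions are stated and verified in Section~\ref{sec:main}, and Section~\ref{sec:ex} gives examples. The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

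\section{Market Model and Problem Formulation}\label{sec:model}

Fix a horizon $T\in(0,\infty)$ and a discount rate $\rho\ge0$. Let $W$ be a $d$-dimensional Brownian motion and $B$ an independent scalar Brownian motion under $\Px$. The augmented filtrations of $(W,B)$ and of $W$ are denoted by $\Fx$ and $\Fx^W$. The interest rate is zero, and the asset prices follow $dS^i_t/S^i_t=\mu_idt+\sum_j\sigma_{ij}dW^j_t$. Throughout, the constant matrix $\sigma$ is invertible and $\mu\ne0$. Put
\[
\lambda:=\sigma^{-1}\mu,\quad \alpha:=\tfrac12|\lambda|^2,\quad \Wt_t:=W_t+\lambda t,\quad H_t:=e^{-\lambda^\top W_t-\alpha t},\quad d\Qx:=H_T\,d\Px .
\]
For a unit vector $\gamma\in\R^d$ let $W^\gamma:=\gamma^\top W$. For $\eps\in[0,1)$, the factor and the growth of the benchmark are
\begin{equation}\label{eq:Z}
dZ^\eps_t=\mu_Z(Z^\eps_t)dt+\sigma_Z(Z^\eps_t)\big(\sqrt{1-\eps^2}\,dW^\gamma_t+\eps\,dB_t\big),\quad Z^\eps_0=z,\qquad A^\eps_t:=\int_0^tf(s,Z^\eps_s)ds .
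\end{equation}
The law of $A^\eps$ under $\Px$ does not depend on $\eps$. We write $Z:=Z^0$ and impose the following conditions.

\medskip
\noindent\Af: $f$ and $f_z$ are continuous on $[0,T]\times\R$, $f(t,\cdot)\in C^2(\R)$, and $f_z,f_{zz}$ are bounded.

\smallskip
\noindent\AZ: $\mu_Z,\sigma_Z\in C^2(\R)$, and $\mu_Z',\mu_Z'',\sigma_Z',\sigma_Z''$ are bounded.

\smallskip
\noindent\Ap: the process $f_t:=f(t,Z_t)$ is strictly positive, and $\Ex\int_0^Tf_t^{-m}dt<\infty$ for every $m\geq1$.

\begin{remark}
The first two conditions, together with positivity, are essentially those of \cite{BLY}, whose model is the case $\eps=0$. The negative moments in \Ap\ are an additional assumption. They are finite if $\inf f>0$, or if $Z$ is a geometric Brownian motion and $f(t,z)=z$.
\end{remark}

Let $A$ be any continuous adapted process with $A_0=0$, and let $x\ge0$ be the initial surplus of the fund over the benchmark. A control consists of a progressively measurable portfolio $\theta$ with $\int_0^T|\theta_t|^2dt<\infty$ a.s., and an adapted, right-continuous, non-decreasing injection process $C$ with $C_{0-}=0$. Define
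\begin{equation}\label{eq:U}
U(x;A):=\inf\Big\{\Ex\int_{[0,T]}e^{-\rho t}dC_t:\ X_t:=x+\int_0^t\theta_s^\top\sigma\,d\Wt_s+C_t-A_t\ge0\text{ on }[0,T]\Big\}.
\end{equation}
Our object is $u_\eps(x):=U(x;A^\eps)$. A negative initial surplus has to be covered at once and only adds a constant. By adding and scaling controls, we obtain for $c>0$
\begin{equation}\label{eq:sub}
\begin{gathered}
U(x+x';A+A')\le U(x;A)+U(x';A'),\qquad U(cx;cA)=c\,U(x;A),\\
U(x;A)\le U(x';A')+\Ex\sup_{t\le T}(A_t-A'_t+x'-x)^+ .
\end{gathered}
\end{equation}
Lower bounds will come from the next lemma. All lemmas are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:dual}
Let $dA_t=a_tdt+h_tdB_t$, let $M=1+\int\pi\,dB$ be non-negative, and suppose that $\Ex\int_0^T(|a_t|+H_t|\pi_th_t|)dt<\infty$. For $y\in(0,1]$ put $D^M_t:=y\wedge\inf_{s\le t}e^{-\rho s}/(H_sM_s)$. Then
\[
U(x;A)\ge\Ex\int_0^TH_tD^M_t\,(M_ta_t+\pi_th_t)\,dt-xy .
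\]
\end{lemma}

The choice $M\equiv1$ solves the complete market problem. For $y=e^{-r_0}$ with $r_0\geq0$, set
\begin{equation}\label{eq:R}
\begin{gathered}
\bar\alpha:=\alpha+\rho,\qquad \mx_t:=\max_{s\le t}\big(\bar\alpha s-\lambda^\top\Wt_s\big),\qquad D_t:=D^1_t=e^{-(r_0\vee\mx_t)},\\
R_t:=(r_0\vee\mx_t)+\lambda^\top W_t+(\alpha-\rho)t,\qquad Y_t:=H_tD_t=e^{-\rho t-R_t}.
\end{gathered}
\end{equation}
Thus $R$ is the Brownian motion with drift $\alpha-\rho$ and variance $2\alpha$, started at $r_0$ and reflected at zero, that appears in \cite{BLY}. Note that $R_T>0$ a.s. Let $\nz_t:=T\wedge\inf\{s>t:R_s=0\}$. Denote by $\mathcal S$ the space of continuous $\Fx^W$-adapted processes $p$ such that $\sup_t|p_t|$ has moments of all orders. This space is the same under $\Px$ and $\Qx$.

\begin{lemma}\label{lem:complete}
For $p\in\mathcal S$ there are an $\Fx^W$-adapted portfolio $\theta^p$ and a continuous $\Fx^W$-adapted process $C^p$ of finite variation with $C_0^p=0$, both linear in $p$, such that
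\[
X^p_t:=\EQ\Big[\int_t^{\nz_t}p_sds\,\Big|\,\F^W_t\Big]=X^p_0+\int_0^t(\theta^p_s)^\top\sigma\,d\Wt_s+C^p_t-\int_0^tp_sds .
\]
If $p\ge0$, then $C^p$ is non-decreasing and
\[
U\Big(X^p_0;\int p\,dt\Big)=\Ex\int_0^Te^{-\rho t}dC^p_t=\EQ\int_{\nz_0}^TD_tp_tdt=\Ex\int_0^TY_tp_tdt-yX^p_0 .
\]
\end{lemma}

The superhedging threshold is $\xi:=\EQ\int_0^Tf_tdt$. For $x\ge\xi$, replicating $\int_0^Tf_tdt$ shows that $u_0(x)=0$. The map $r_0\mapsto X^f_0$ is a continuous increasing bijection from $[0,\infty)$ onto $[0,\xi)$. Whenever $x\in[0,\xi)$ is given, the starting point $r_0$ of $R$ is determined by
\begin{equation}\label{eq:r0}
\EQ\int_0^{\nz_0}f_tdt=x .
\end{equation}

\section{Auxiliary Control Problems}\label{sec:aux}

We first pass to benchmarks that are affine in $\eps$. Let $f,p,h\in\mathcal S$, where the process $f$ satisfies \Ap, and let $G:=\int h\,dB$. Consider two kinds of unhedgeable noise, indexed by $k$:
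\begin{equation}\label{eq:N}
k=1:\quad N_t:=G_t,\quad\zeta_t:=h_t;\qquad\qquad k=3:\quad N_t:=\int_0^tp_sG_sds,\quad\zeta_t:=p_th_t .
\end{equation}
In both cases, the shocks of the last $s$ units of time contribute a variance of about $\zeta_T^2s^k/k$ to $N_T$. We put
\begin{equation}\label{eq:delta}
U_\eps(x):=U\Big(x;\int f\,dt+\eps N\Big),\qquad \ell:=\ln\frac1\eps,\qquad \delta:=\frac{\eps}{\sqrt k\,(4\alpha\ell)^{k/2}},\qquad k':=\frac{k-1}2 .
\end{equation}

\begin{lemma}\label{lem:lin}
Assume \Af, \AZ\ and \Ap. Let $dJ_t=J_t(\mu_Z'(Z_t)dt+\sigma_Z'(Z_t)dW^\gamma_t)$ with $J_0=1$. Take $k=3$, $p_t=f_z(t,Z_t)J_t$ and $h_t=\sigma_Z(Z_t)/J_t$. Then $f,p,h\in\mathcal S$, and $\sup_t|A^\eps_t-A^0_t-\eps N_t|=O(\eps^2)$ in every $L^m$. In particular, $u_\eps(x)=U_\eps(x)+O(\eps^2)$.
\end{lemma}

We next consider the deterministic benchmark $A_t=t$, which will serve as collateral for the noise. For $s\in(0,T]$ and $r\ge0$ define
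\[
\Gamma(s,r):=\int_0^s\Qx(\mx_u>r)du,\qquad \Pi(s,r):=\int_0^s\EQ[e^{-\mx_u};\mx_u>r]du,\qquad g:=-\Gamma_r .
\]
Apply Lemma~\ref{lem:complete} with $p\equiv1$. A fund that has time $s$ left and holds $s-\Gamma(s,r)$ then has minimal cost $\Pi(s,r)$. We call $\Gamma$ its deficit. It decreases from $s$ to $0$ as $r$ increases. The cost $P(s,\Delta)$ of an arbitrary deficit $\Delta\ge0$ is given by
\[
P(s,0):=0,\qquad P(s,\Gamma(s,r)):=\Pi(s,r),\qquad P(s,\Delta):=\Delta-s+\Pi(s,0)\quad\text{for }\Delta>s .
\]
Since $\Pi\le e^{-r}\Gamma$, we have $0\le P(s,\Delta)\le\Delta$. Below, the constants implied by $\lesssim$ and $\asymp$ depend only on $(\alpha,\rho,T)$.

\begin{lemma}\label{lem:Gamma}
{\bf(i)} The functions $\Gamma$ and $\Pi$ are smooth on $(0,T]\times[0,\infty)$, and
\[
\Gamma_s=\alpha\Gamma_{rr}-\bar\alpha\Gamma_r,\qquad \Pi_r=-e^{-r}g,\qquad \Pi_s=\alpha\Pi_{rr}+(\alpha-\rho)\Pi_r-\rho\Pi .
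\]
{\bf(ii)} With $w:=1+r/\sqrt s$,
\[
\Gamma\asymp\frac{s}{w^3}\exp\Big\{-\frac{r^2}{4\alpha s}+\frac{\bar\alpha r}{2\alpha}\Big\},\qquad g\asymp\frac{w}{\sqrt s}\,\Gamma,\qquad |g_r|\lesssim\frac{w}{\sqrt s}\,g .
\]
In particular, $g$ is positive and bounded.

\noindent{\bf(iii)} Suppose that $\sqrt{4\alpha\ell s_\eps}\to q>0$ as $\eps\downarrow0$. If $r_\eps\to r>0$, then $\ell^{-1}\ln\Gamma(s_\eps,r_\eps)\to-r^2/q^2$. If $\Delta_\eps/\delta\to a\in[0,\infty)$, then $P(s_\eps,\Delta_\eps)/\delta\to e^{-q}a$.
\end{lemma}

\begin{remark}
For $f\equiv1$, the second derivative of the complete market cost with respect to the surplus $x=s-\Gamma(s,r)$ equals $e^{-r}/g(s,r)$. By part (ii), it tends to infinity as $x$ increases to the threshold $s$. Hence the value function is $C^1$ but not $C^2$ there, and the $C^2$ regularity stated in Theorem~5.1 of the arXiv version of \cite{BLY} does not extend across the threshold. We do not use that statement. The blow-up explains why a Taylor expansion in $\eps^2$ is not available.
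\end{remark}

The linearity in Lemma~\ref{lem:complete} lets us move all the noise onto a thin deterministic slice of the benchmark. Fix $x\in[0,\xi)$. Put $\psi:=h$ if $k=1$ and $\psi:=hX^p$ if $k=3$, and define the excess cost
\[
\mathcal K(\eps):=U\Big(T-\Gamma(T,r_0);\ t+\eps\int_0^t\psi\,dB\Big)-\Pi(T,r_0).
\]

\begin{lemma}\label{lem:red}
The variable $\Lambda:=\sup_{t<T}|\psi_t|/(T-t)^{k'}$ has moments of all orders, and $\psi_t/(T-t)^{k'}\to\zeta_T$ a.s.\ as $t\uparrow T$. For every $\eta\in(0,1)$,
\[
U_\eps(x)-U_0(x)\le\eps^\eta\,\mathcal K(\eps^{1-\eta})+O(\eps^2).
\]
\end{lemma}

\section{Inverse First-Passage Problem and Probabilistic Representation}\label{sec:ifp}

Let $\beta$ be a standard Brownian motion on an auxiliary filtered space. We use the following case of \citet[Corollary~1.1]{BEES}. For every law on $(0,\infty)$ with finite mean, there is an upper semicontinuous function $b$ with values in $[-\infty,\infty]$ such that $\inf\{v>0:\beta_v\le b(v)\}$ has this law. This stopping time is a.s.\ unique. For every bounded, strictly increasing $F$, it maximizes $\Ex[\beta_\vartheta F(\vartheta)]$ among all stopping times $\vartheta$ with the given law.

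Let $\vartheta_k$ be this stopping time for the Weibull law $\Px(\vartheta_k>q^{2k})=e^{-q}$, $q\geq0$, and define
\begin{equation}\label{eq:phi}
\phi_k(r):=\Ex\big[\beta_{\vartheta_k};\ \vartheta_k>r^{2k}\big],\qquad r>0 .
\end{equation}
Take $F(v)=\mathbf 1_{\{v>r^{2k}\}}+av/(1+v)$ and let $a\downarrow0$. Together with optional stopping, this gives
\begin{equation}\label{eq:phimax}
\phi_k(r)=\max\big\{\Ex[\beta_{r^{2k}};\ \vartheta>r^{2k}]:\ \vartheta\text{ is a stopping time with the law of }\vartheta_k\big\}.
\end{equation}

The portfolios and the dual processes will both be built from a discrete version. Fix $r>0$ and $n\ge1$, and let $q_j:=jr/n$ and $v_j:=q_j^{2k}$ for $j\ge0$. Let $E_0$ be the sure event and $b_0:=0$. For $j\geq1$ define $b_j=b_j(r)\in\R$ and $E_j$ by
\[
E_j:=E_{j-1}\cap\{\beta_{v_j}>b_j\},\qquad \Px(E_j)=e^{-q_j},
\]
and put $\phi_{k,n}(r):=\Ex[\beta_{v_n};E_n]$. Given $x_n\in\R$ and independent variables $\Xi_j\sim N(0,v_j-v_{j-1})$, consider the recursion
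\begin{equation}\label{eq:inv}
x_{j-1}:=(x_j\vee b_j)-\Xi_j,\qquad j=n,\dots,1 .
\end{equation}
Here $j$ counts the remaining steps. At step $j$ a reserve $x_j$ is topped up to $b_j$ at the unit price $e^{-q_j}$, and then the shock $\Xi_j$ is paid. At step $0$ any shortfall is bought at price one.

\begin{proposition}\label{prop:inv}
{\bf(i)} $\Ex\sum_{j=0}^ne^{-q_j}(b_j-x_j)^+=\Ex[(\beta_{v_n}-x_n)^+;E_n]$.

\noindent{\bf(ii)} If $x_n=b_n$, then for $0\le j<n$
\[
\Px(x_0<0)=e^{-r},\qquad \Px(x_0<0\mid\Xi_n,\dots,\Xi_{j+1})\le e^{-q_j},\qquad \Ex\Big[\sum_{i=1}^n\Xi_i;\ x_0<0\Big]=\phi_{k,n}(r).
\]
{\bf(iii)} The functions $b_j$, $\phi_{k,n}$ and $\phi_k$ are continuous in $r>0$. Moreover, $b_j\le\sqrt2\,r^{k+1/2}$ for $j\le n$, and
\begin{equation}\label{eq:phibounds}
0\le\phi_{k,n}(r)-\phi_k(r)\le r^k\sqrt{2r/n},\qquad e^{-r/2}(r/2)^k\,\mathcal I(e^{-r/2})\le\phi_k(r)\le r^k\,\mathcal I(e^{-r}).
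\end{equation}
Here $\mathcal I:=\Phi'\circ\Phi^{-1}$, and $\Phi$ is the standard normal distribution function. In particular, $\phi_k>0$.
\end{proposition}

The proof is given in Section~\ref{sec:proofs}.

\section{Asymptotic Expansion and Verification}\label{sec:main}

We can now state the cost of basis risk. Recall that $\mu\neq0$, $T<\infty$ and $\ell=\ln(1/\eps)$.

\begin{theorem}\label{thm:main}
Let \Af, \AZ\ and \Ap\ hold, and put $\zeta_T:=f_z(T,Z_T)\sigma_Z(Z_T)$. The following statements hold as $\eps\downarrow0$.
\begin{itemize}
\item[{\bf(i)}] If $0\le x<\xi$ and $R$ is given by \eqref{eq:R} and \eqref{eq:r0}, then
\[
u_\eps(x)=u_0(x)+\big(\kappa+o(1)\big)\frac{\eps}{\ell^{3/2}},\qquad \kappa:=\frac{e^{-\rho T}}{8\sqrt3\,\alpha^{3/2}}\,\Ex\big[|\zeta_T|\,\phi_3(R_T)\big]<\infty .
\]
We have $\kappa>0$ if and only if $\Px(\zeta_T\ne0)>0$.
\item[{\bf(ii)}] If $\Px(\zeta_T\ne0)>0$, then $u_\eps(\xi)=\eps\exp\{-(1+o(1))\sqrt{4\alpha T\ell}\,\}$.
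\item[{\bf(iii)}] If $x>\xi$, then $u_\eps(x)=O(\eps^m)$ for every $m$.
\end{itemize}
\end{theorem}

It will be deduced from the corresponding result for the auxiliary problem.

\begin{theorem}\label{thm:aux}
Let $k\in\{1,3\}$ and $f,p,h\in\mathcal S$, with $f$ satisfying \Ap. Use the notation \eqref{eq:N}--\eqref{eq:delta}.
\begin{itemize}
\item[{\bf(i)}] If $0\le x<\xi$, then $\displaystyle\lim_{\eps\downarrow0}\frac{U_\eps(x)-U_0(x)}\delta=\kappa_k:=e^{-\rho T}\,\Ex\big[|\zeta_T|\,\phi_k(R_T)\big]$.
\item[{\bf(ii)}] If $\Px(\zeta_T\ne0)>0$, then $U_\eps(\xi)=\eps\exp\{-(1+o(1))\sqrt{4\alpha T\ell}\,\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The exposure enters the constants only through its value $\zeta_T$ at the horizon. Basis risk borne at earlier dates has no effect on the leading term, although it accounts for almost all of the unhedgeable variance. The law of $R_T$, and hence the constant, does depend on the whole benchmark through \eqref{eq:r0}.
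\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
Steps 1--3 prove the upper bound in (i), Steps 4--5 prove the lower bound, and Step 6 proves (ii). Throughout, $\eps$ is sufficiently small and $\sgn0:=1$.

\medskip
\noindent\emph{Step 1: the portfolio before the final period.} We first estimate $\mathcal K(\eps)$. Fix $\omega\ge1$ and $n\ge1$. Let $\hat R\ge0$ solve the equation with reflection at zero
\begin{equation}\label{eq:Rhat}
d\hat R_t=\lambda^\top dW_t+(\alpha-\rho)dt-\nu_tdB_t-\frac{\nu_t^2}2\frac{g_r}{g}\,dt+d\hat L_t,\qquad \nu_t:=\frac{\eps\psi_t}{g},\qquad\hat R_0=r_0,
\end{equation}
where functions are evaluated at $(T-t,\hat R_t)$. On $[0,T-\omega\delta]$ the coefficients are locally Lipschitz in $r$, so there is a unique strong solution up to explosion. Let
\[
\tau:=\inf\big\{t:\ \Gamma(T-t,\hat R_t)\le\omega\delta\ \text{ or }\ |\hat R_t-R_t|\ge1\big\},\qquad \mathcal G:=\{\Gamma(T-\tau,\hat R_\tau)=\omega\delta\}.
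\]
There is no explosion before $\tau$, and $\tau\le T-\omega\delta$ because $\Gamma(s,r)\le s$.

Put $X_t:=T-t-\Gamma(T-t,\hat R_t)\ge0$. It\^o's formula and Lemma~\ref{lem:Gamma}(i) give
\[
dX_t=g\,\lambda^\top d\Wt_t+g\,d\hat L_t-dt-\eps\psi_tdB_t .
\]
So $X$ is the surplus under the control $\theta_t=g\,(\sigma\sigma^\top)^{-1}\mu$, $dC_t=g\,d\hat L_t$, which we use on $[0,\tau]$. Next apply It\^o's formula to $e^{-\rho t}\Pi(T-t,\hat R_t)$ and use $\Pi_{rr}-\Pi_rg_r/g=e^{-r}g$. The stochastic integrals are martingales, since $g$ is bounded and $\nu g=\eps\psi$. We obtain
\begin{equation}\label{eq:phase1}
\begin{aligned}
\Ex\Big[\int_0^\tau e^{-\rho t}dC_t+e^{-\rho\tau}\Pi(T-\tau,\hat R_\tau)\Big]&=\Pi(T,r_0)+\frac12\Ex\int_0^\tau e^{-\rho t-\hat R_t}\nu_t^2g\,dt\\
&\le\Pi(T,r_0)+\delta\,\Ex\Theta,\qquad \Theta:=\int_0^\tau\frac{\eps^2\psi_t^2}{\delta g}\,dt .
\end{aligned}
\end{equation}
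With $\nu=0$, the same formulas give an explicit control with cost $\Pi$, which can be started at any stopping time. We call it the complete market control.

\medskip
\noindent\emph{Step 2: estimates up to $\tau$.} Let $R^*:=1+\sup_tR_t$ and $s^*:=(R^*)^2/(\alpha\ell)$. For $t\le\tau$ write $s=T-t$ and $r=\hat R_t$, so that $r\le R^*$ and $\Gamma\ge\delta$. By Lemma~\ref{lem:Gamma}(ii):
\begin{itemize}
\item if $r^2\le\alpha\ell s$ and $s\ge\sqrt\eps$, then $\Gamma\gtrsim\eps^{3/4}\ell^{-3/2}$, and so $g\gtrsim\Gamma\ge\eps^{4/5}$;
\item if $s<\sqrt\eps$, then $g\gtrsim\delta\eps^{-1/4}$;
\item if $r^2>\alpha\ell s$, then $g\gtrsim\delta r/s\gtrsim\delta\ell/R^*$.
\end{itemize}
Thus $g\gtrsim\delta\ell/R^*$ in all cases, and the first case applies whenever $s\ge s^*$. Since $\psi_t^2\le\Lambda^2s^{k-1}$,
\begin{equation}\label{eq:Theta}
\Theta\lesssim\Lambda^2\Big(\frac{\eps^{6/5}}\delta+\frac{\eps^2(s^*)^kR^*}{\delta^2\ell}\Big)\lesssim\frac{\Lambda^2(R^*)^{2k+1}}{\ell}.
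\end{equation}
Lemma~\ref{lem:Gamma}(ii) also gives $1+|g_r|/g\lesssim g/\Gamma\le g/\delta$. Therefore $\int_0^\tau\nu_t^2(1+|g_r|/g)dt\lesssim\Theta$. The Skorokhod map is Lipschitz for the supremum norm, so the Burkholder--Davis--Gundy (BDG) inequality yields $\sup_{t\le\tau}|\hat R_t-R_t|=O(\ell^{-1/2})$ in every $L^m$. In particular,
\begin{equation}\label{eq:bad}
\Px(\mathcal G^c)=O(\ell^{-m})\quad\text{for every }m .
\end{equation}

Let $\hat q:=\sqrt{4\alpha\ell(T-\tau)}$ and $\hat\zeta:=\psi_\tau/(T-\tau)^{k'}$. On $\mathcal G$ we have $T-\tau\le s^*$, because $\omega\delta<\eps^{4/5}$. Equivalently, $\hat q\le2R^*$ on $\mathcal G$. Hence $\tau\to T$ and $\hat R_\tau\to R_T>0$ in probability. On $\mathcal G$ we also have $\ell^{-1}\ln\Gamma(T-\tau,\hat R_\tau)\to-1$. As $\Gamma$ increases in $s$, Lemmas~\ref{lem:Gamma}(iii) and \ref{lem:red} give
\begin{equation}\label{eq:conv}
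(\hat q,\hat\zeta)\to(R_T,\zeta_T)\quad\text{in probability}.
\end{equation}

\medskip
\noindent\emph{Step 3: the portfolio in the final period.} On $\mathcal G^c$ we continue with the complete market control and cover the noise by further injections. These amount to at most $2\eps\sup_t|\int_0^t\psi\,dB|$. By \eqref{eq:bad}, they add $o(\delta)$ to the left side of \eqref{eq:phase1}.

On $\mathcal G$ the surplus at time $\tau$ is $T-\tau-\omega\delta$. Let $t_j:=T-(j/n)^2(T-\tau)$, so that $\tau=t_n<\dots<t_0=T$. Define a reserve $\Upsilon$ that starts from $\Upsilon_{\tau-}=-\omega\delta$, moves by $d\Upsilon=-\eps\psi\,dB$, and jumps at $t_j$ by
\[
\Delta_j:=\big(\delta|\hat\zeta|\,b_j(\hat q)-\Upsilon_{t_j-}\big)^+,\qquad j=n,\dots,1 .
\]
Split the fund into accounts $0,\dots,n$, each of which pays the benchmark at the rate $1/(n+1)$.

Account $j\ge1$ holds $(T-t)/(n+1)$ in cash until $t_j$. It then transfers $\Delta_j$ to account $0$ and finances this deficit by the complete market control. Its conditional expected cost is at most
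\[
e^{-\rho\tau}P\big(T-t_j,(n+1)\Delta_j\big)/(n+1).
\]
Account $0$ pays the noise and does not trade. Before injections it holds $(T-t)/(n+1)+\Upsilon_t$. Its total injection is therefore $\Delta_0:=\sup_{t\ge\tau}\big((T-t)/(n+1)+\Upsilon_t\big)^-$.

Combining these costs with \eqref{eq:phase1} and \eqref{eq:Theta}, we get
\begin{equation}\label{eq:K}
\mathcal K(\eps)\le\Ex\Big[e^{-\rho\tau}\Big(\Delta_0+\sum_{j=1}^n\frac{P(T-t_j,(n+1)\Delta_j)}{n+1}-P(T-\tau,\omega\delta)\Big);\ \mathcal G\Big]+o(\delta).
\end{equation}
On $\mathcal G$, the martingale $(\eps/\delta)\int_\tau^\cdot\psi\,dB$ has quadratic variation at most $\Lambda^2(2R^*)^{2k}$. Moreover,
\[
\sum_{j=1}^n\Delta_j\le\omega\delta+\delta\Lambda\max_{j\le n}b_j(\hat q)^++\eps\sup_{t\geq\tau}\Big|\int_\tau^t\psi\,dB\Big| .
\]
By Proposition~\ref{prop:inv}(iii), the variables $\mathbf 1_{\mathcal G}\Delta_j/\delta$, $0\le j\le n$, and $\mathbf 1_{\mathcal G}\sup_t|\Upsilon_t|/\delta$ are thus bounded in $L^2$. It follows that, with probability tending to one, account $0$ needs no injection before $T-\sqrt\eps$, and $t_1<T-\sqrt\eps$. The noise after $T-\sqrt\eps$ is $O(\eps^{5/4})$ in $L^2$. Hence $(\Delta_0-\Upsilon_T^-)/\delta\to0$ in probability.

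Given $\F_\tau$, the variables
\[
\Xi_j:=\sgn(\hat\zeta)\,\frac\eps\delta\int_{t_j}^{t_{j-1}}(T-t)^{k'}dB_t
\]
are independent and have the laws in \eqref{eq:inv} for $r=\hat q$. The difference $(\eps/\delta)\int_{t_j}^{t_{j-1}}\psi\,dB-|\hat\zeta|\Xi_j$ tends to zero in probability, because its quadratic variation does so by Lemma~\ref{lem:red}. Now use \eqref{eq:conv} and the continuity of $b_j$. Jointly with $\hat q$, the vector $(\Delta_j/\delta)_{0\le j\le n}$ converges in law to the purchases in \eqref{eq:inv} with $r=R_T$ and $x_n=-\omega$, where the levels $b_j$ and the shocks are multiplied by $|\zeta_T|$.

Since $\sqrt{4\alpha\ell(T-t_j)}=j\hat q/n$, Lemma~\ref{lem:Gamma}(iii) shows that the unit prices in \eqref{eq:K} converge to $e^{-jR_T/n}$. Uniform integrability and Proposition~\ref{prop:inv}(i), after scaling, give
\[
\limsup_{\eps\downarrow0}\frac{\mathcal K(\eps)}\delta\le e^{-\rho T}\,\Ex\,\chi(R_T,|\zeta_T|),\qquad \chi(r,a):=\Ex[(a\beta_{v_n}+\omega)^+;E_n]-\omega e^{-r}.
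\]
This formula also covers $a=0$, when the only purchase is $\omega$ at step $n$. By \eqref{eq:phibounds},
\[
\chi(r,a)=a\phi_{k,n}(r)+\Ex[(a\beta_{v_n}+\omega)^-;E_n]\le a\phi_k(r)+ar^k\sqrt{2r/n}+a^2r^{2k}/\omega .
\]
Letting $n,\omega\to\infty$ gives $\limsup\mathcal K(\eps)/\delta\le\kappa_k$. Lemma~\ref{lem:red} then yields
\[
\limsup_{\eps\downarrow0}\frac{U_\eps(x)-U_0(x)}{\delta}\le(1-\eta)^{-k/2}\kappa_k ,
\]
and we let $\eta\downarrow0$.

\medskip
\noindent\emph{Step 4: the dual process.} The symbols $\tau$, $t_j$ and $\Xi_j$ are now redefined. Fix $\eta\in(0,1)$, $n\ge4/\eta$ and $\bar r>0$. Put
\[
t_*:=T-\frac{\bar r^2}{4\alpha\ell},\qquad r:=R_{t_*},\qquad r':=(1-\eta)r,\qquad \tau:=T\wedge\inf\{t\ge t_*:|R_t-r|\ge\eta r/4\}.
\]
On $\{0<r\le\bar r\}$, run \eqref{eq:inv} with the parameter $r'$, with $x_n=b_n$, and with
\[
t_j:=T-\frac{q_j^2}{4\alpha\ell},\qquad \Xi_j:=\sgn(\zeta_{t_*})\,\frac\eps\delta\int_{t_j}^{t_{j-1}}(T-t)^{k'}dB_t .
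\]
Let $\widetilde M_T:=e^{r'}\mathbf 1_{\{x_0<0\}}$ on this event and $\widetilde M_T:=1$ elsewhere. This variable depends only on $\F^W_{t_*}$ and on the increments of $B$ after $t_n$. Its conditional mean given $\F_{t_*}$ is one, by Proposition~\ref{prop:inv}(ii). Hence
\[
\widetilde M_t:=\Ex[\widetilde M_T|\F_t]=1+\int_0^t\tilde\pi\,dB,
\]
where $\tilde\pi$ vanishes before $t_n$ and outside $\{0<r\le\bar r\}$. We have $0\le\widetilde M\le e^{\bar r}$ and $\Ex\int_0^T\tilde\pi^2dt\le e^{2\bar r}$. The same proposition gives $\widetilde M\le e^{r'-q_{j-1}}$ on $[t_j,t_{j-1}]$.

Let $M_t:=\widetilde M_{t\wedge\tau}$ and $y=e^{-r_0}$. We claim that
\begin{equation}\label{eq:DM}
\Px(D^M\not\equiv D)\le\eps^{1+\eta/2}.
\end{equation}
We may assume that $0<r\le\bar r$ and $\tau>t_n$, since otherwise $M\equiv1$. Write $q(t):=\sqrt{4\alpha\ell(T-t)}$. For $t\le\tau$ in $[t_j,t_{j-1}]$,
\[
R_t-\ln(M_t\vee1)\ge r-\tfrac{\eta r}4-r'+q_{j-1}\ge q(t)+\tfrac{\eta r}2 .
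\]
Since $e^{-\rho t}/H_t=D_te^{R_t}$, this shows that $D^M=D$ on $[0,\tau]$. After $\tau$, both processes stay constant unless $\lambda^\top(W_t-W_\tau)+(\alpha-\rho)(t-\tau)$ reaches $-q(\tau)-\eta r/2$. Now $q(\tau)\le r$, and $\rho(T-\tau)\le\rho\bar rr/(4\alpha\ell)\le\eta r/4$. So $\lambda^\top(W_t-W_\tau)$ would have to reach $-(1+\eta/4)q(\tau)$. On $\{\tau<T\}$, the conditional probability of this is at most
\[
\exp\Big\{-\frac{(1+\eta/4)^2q(\tau)^2}{4\alpha(T-\tau)}\Big\}=\eps^{(1+\eta/4)^2},
\]
which proves \eqref{eq:DM}.

\medskip
\noindent\emph{Step 5: the dual value.} Apply Lemma~\ref{lem:dual} with this $M$. By \eqref{eq:DM} and H\"older's inequality, replacing $D^M$ by $D$ changes the bound by $O(\eps^{1+\eta/4})=o(\delta)$. Conditionally on $\F^W_T$, the process $B$ is still a Brownian motion. Therefore
\[
\Ex[M_t|\F^W_T]=1,\qquad \Ex[M_tG_t|\F^W_T]=\Ex\Big[\int_0^{t\wedge\tau}\tilde\pi_sh_sds\,\Big|\,\F^W_T\Big].
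\]
Since $U_0(x)=\Ex\int_0^TY_tf_tdt-xy$, we obtain
\begin{equation}\label{eq:gain}
U_\eps(x)-U_0(x)\ge\eps\,\Ex\int_{t_*}^\tau\tilde\pi_t\Psi_tdt-o(\delta),\qquad
\Psi_t:=\begin{cases}h_tY_t,&k=1,\\ h_t\int_t^TY_sp_sds,&k=3.\end{cases}
\end{equation}
Almost surely, $\tau=T$ for all small $\eps$. By dominated convergence,
\[
\mathsf e_\eps:=\sup_{t_*\le t<T}\big|\mathbf 1_{\{t\le\tau\}}\Psi_t/(T-t)^{k'}-Y_T\zeta_T\big|\to0\quad\text{in }L^2 .
\]
We may thus replace $\mathbf 1_{\{t\le\tau\}}\Psi_t$ by $Y_T\zeta_T(T-t)^{k'}$ in \eqref{eq:gain}. By the Cauchy--Schwarz inequality, the error is at most $\delta\,\bar r^ke^{\bar r}\|\mathsf e_\eps\|_{L^2}=o(\delta)$. On $\{0<r\le\bar r\}$, Proposition~\ref{prop:inv}(ii) gives
\[
\eps\,\Ex\Big[\int_{t_n}^T\tilde\pi_t(T-t)^{k'}dt\,\Big|\,\F^W_T\Big]=\delta\sgn(\zeta_{t_*})\,\Ex\Big[\widetilde M_T\sum_{j=1}^n\Xi_j\,\Big|\,\F^W_T\Big]=\delta\sgn(\zeta_{t_*})\,e^{r'}\phi_{k,n}(r').
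\]
Recall that $Y_T=e^{-\rho T-R_T}$, that $R_T$ has no atoms, and that $\phi_{k,n}\ge\phi_k$. It follows that
\[
\liminf_{\eps\downarrow0}\frac{U_\eps(x)-U_0(x)}\delta\ge e^{-\rho T}\,\Ex\big[|\zeta_T|\,e^{-\eta R_T}\phi_k((1-\eta)R_T);\ R_T<\bar r\big].
\]
Let $\bar r\to\infty$ and $\eta\downarrow0$. Fatou's lemma completes the proof of (i).

\medskip
\noindent\emph{Step 6: the threshold.} Fix $\eta\in(0,1)$, and put $c:=\eps^\eta$ and $\omega:=e^{\eta\sqrt\ell}$. The benchmark is at most the sum of $\int(f-c)^+dt$, $ct$ and $\eps N$. We fund the three parts separately.
\begin{itemize}
\item The first is superhedged with the capital $\EQ\int_0^T(f_t-c)^+dt$, which is $\xi-cT+O(\eps^2)$ by \Ap.
\item The second receives $cT-\eps\omega$. It costs at most $\eps\omega e^{-r}$, where $\Gamma(T,r)=\eps\omega/c$. By Lemma~\ref{lem:Gamma}(ii), $r\sim\sqrt{4\alpha T(1-\eta)\ell}$.
\item The third receives $\eps\omega$. It costs at most $\eps\,\Ex(\sup_tN_t-\omega)^+$, which is $O(\eps\omega^{-m})$ for every $m$.
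\end{itemize}
The upper bound in (ii) follows from \eqref{eq:sub} on letting $\eta\downarrow0$.

For the lower bound, put $\psi^\circ:=h$ if $k=1$ and $\psi^\circ_t:=h_t\EQ[\int_t^Tp_sds|\F^W_t]$ if $k=3$. As in Lemma~\ref{lem:red}, $\psi^\circ_t/(T-t)^{k'}\to\zeta_T$, so $\psi^\circ$ is not the zero process. Let $M$ be $1+\int\sgn(\psi^\circ)dB$, stopped at its exit time $\tau^\circ$ from $(0,2)$. This time is independent of $W$ and exceeds $T$ with positive probability. Hence $c^\circ:=\EQ\int_0^{T\wedge\tau^\circ}|\psi^\circ_t|dt>0$.

Take $y:=\exp\{-(1+\eta)\sqrt{4\alpha T\ell}\}$. Then $D^M\equiv y$ unless $\lambda^\top W$ reaches $\ln(2y)+\rho T$, which has probability at most $\eps^{1+2\eta}$. The computation leading to \eqref{eq:gain} gives $U_\eps(\xi)\ge c^\circ y\,\eps-O(\eps^{1+\eta})$. Since $\eta$ is arbitrary, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
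Parts (i) and (ii) follow from Lemma~\ref{lem:lin} and Theorem~\ref{thm:aux} with $k=3$, since $p_Th_T=f_z(T,Z_T)\sigma_Z(Z_T)$. The claims about $\kappa$ follow from \eqref{eq:phibounds}. For (iii), $u_0(\xi)=0$ and \eqref{eq:sub} give
\[
u_\eps(x)\le\Ex\big(\sup_t|A^\eps_t-A^0_t|-(x-\xi)\big)^+ .
\]
The supremum is $O(\eps)$ in every $L^m$, so the right side is $O(\eps^m)$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Consider first a pension fund whose liabilities accrue in proportion to a wage index. Let $f(t,z)=z$, $\mu_Z(z)=\mu_0z$ and $\sigma_Z(z)=\sigma_0z$, with $\sigma_0>0$ and $Z_0>0$. All assumptions of Theorem~\ref{thm:main} hold. A fund that starts exactly at the benchmark has $r_0=0$, and
\[
u_\eps(0)-u_0(0)\sim\frac{\sigma_0e^{-\rho T}\,\Ex[Z_T\phi_3(R_T)]}{8\sqrt3\,\alpha^{3/2}}\cdot\frac{\eps}{(\ln1/\eps)^{3/2}} .
\]
In particular, the cost as a function of the correlation $\sqrt{1-\eps^2}$ has infinite slope at correlation one.

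Next consider the index tracking problem of \citet[Section~6]{BLY} with an imperfectly hedgeable index,
\[
dI^\eps_t/I^\eps_t=\mu_Idt+\sigma_I\big(\sqrt{1-\eps^2}\,dW^\gamma_t+\eps\,dB_t\big),\qquad I^\eps_0=z>0,\quad\sigma_I>0 .
\]
Assume that $\lambda_I:=\mu_I-\sigma_I\gamma^\top\lambda>0$, which is the non-trivial case treated there. Integrals with respect to $\Wt$ can be absorbed into the portfolio. The benchmark $I^\eps-z$ is therefore equivalent to
\[
\big(\mu_I-\sigma_I\sqrt{1-\eps^2}\,\gamma^\top\lambda\big)\int I^\eps dt+\eps\sigma_I\int I^\eps dB .
\]
This differs from $\lambda_I\int I^0dt+\eps\sigma_I\int I^0dB$ by a process whose supremum norm is $O(\eps^2)$ in $L^2$. So Theorem~\ref{thm:aux} applies with $k=1$ and $\xi=z(e^{\lambda_IT}-1)$. For $0\le x<\xi$,
\begin{equation}\label{eq:index}
U(x;I^\eps-z)-U(x;I^0-z)\sim\frac{\sigma_Ie^{-\rho T}\,\Ex[I^0_T\,\phi_1(R_T)]}{2\sqrt\alpha}\cdot\frac{\eps}{\sqrt{\ln1/\eps}} .
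\end{equation}
The rate is slower than for a ratcheting benchmark because the shocks now reach the benchmark without being integrated in time.

We can compare \eqref{eq:index} with the infinite horizon. Let $\mu_I=0$, $\rho>0$ and still $\lambda_I>0$. By equations (3.13)--(3.14) of \cite{BHYc}, the cost is $z\frac{1-a}{a}(1+x/z)^{a/(a-1)}$, where $a\in(0,1)$ solves
\[
\alpha a(a-1)^2+\rho(a-1)^2+\sqrt{1-\eps^2}\,\lambda_Ia(a-1)=\tfrac12\eps^2\sigma_I^2a .
\]
At $\eps=0$ this root is simple, so the correction is $O(\eps^2)$. In this model the singular rate is thus caused by the finite horizon.

Finally, suppose that $n$ funds, each with surplus $x\in[0,\xi)$, are merged. Fund $i$ has the benchmark $\int f\,dt+N^i$. The noises $N^i$ are defined by \eqref{eq:N} with common processes $p,h$ and independent Brownian motions $B^i$, and $\Px(\zeta_T\neq0)>0$. The average benchmark is $\int f\,dt+n^{-1/2}N$ with $B=n^{-1/2}\sum_iB^i$. Both our portfolios and Lemma~\ref{lem:dual} remain valid in the larger filtration. The cost per fund therefore exceeds its limit $U_0(x)$ by
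\[
\frac{\kappa_k+o(1)}{\sqrt{kn}\,(2\alpha\ln n)^{k/2}} .
\]
This decays much more slowly than the idiosyncratic variance per fund, which is of order $1/n$.

\section{Proofs of Auxiliary Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The process $D^M$ is continuous and non-increasing, and $Y^M:=HMD^M$ satisfies $0\le Y^M_t\le e^{-\rho t}$. Let $X\ge0$ be the surplus of a control. By the product rule,
\[
Y^M_tX_t-xy-\int_{[0,t]}Y^MdC+\int_0^tHD^M(Ma+\pi h)\,ds-\int_0^tXHM\,dD^M
\]
is a local martingale started at zero. We have $Y^MX\ge0$ and $\int XHM\,dD^M\le0$. Take expectations along a localizing sequence and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The process $V_t:=\int_{\nz_0}^{\nz_t}p_sds$ is right-continuous and has integrable variation, but is not adapted. Let $C^p$ be its dual predictable projection under $(\Qx,\Fx^W)$. It is linear in $p$, and it is non-decreasing if $p\ge0$. The process $V$ jumps only at left endpoints of excursions of $R$ from zero. By the strong Markov property, a stopping time is a.s.\ not such an endpoint. Hence $C^p$ is continuous. The process $\EQ[\int_0^{\nz_t}p_sds|\F^W_t]-C^p_t$ is a $\Qx$-martingale, and its representation with respect to $\Wt$ gives $\theta^p$.

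Let $p\ge0$. The measure $dV$ is the image of $p_sds$ on $(\nz_0,T]$ under the map that sends $s$ to the last zero $t$ of $R$ before $s$. At this zero, $e^{-\rho t}/H_t=D_t=D_s$. Therefore
\[
\Ex\int_0^Te^{-\rho t}dC^p_t=\EQ\int_0^T\frac{e^{-\rho t}}{H_t}\,dV_t=\EQ\int_{\nz_0}^TD_sp_sds .
\]
Since $D=y$ on $[0,\nz_0]$, this equals $\Ex\int_0^TY_tp_tdt-yX^p_0$. That is the lower bound of Lemma~\ref{lem:dual} for $M\equiv1$, so the control is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
By \AZ, the processes $Z$, $J$ and $1/J$ belong to $\mathcal S$, and hence so do $f,p,h$. The process $Z':=JG$ solves
\[
dZ'=\mu_Z'(Z)Z'dt+\sigma_Z'(Z)Z'dW^\gamma+\sigma_Z(Z)dB,\qquad Z'_0=0.
\]
The BDG and Gronwall inequalities give $\sup_t|Z^\eps_t-Z_t|=O(\eps)$ in every $L^m$. By Taylor's formula, $Z^\eps-Z-\eps Z'$ solves the same linear equation as $J$, started at zero, with additional $dt$, $dW^\gamma$ and $dB$ terms. Their coefficients are bounded by a constant times
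\[
|Z^\eps-Z|^2+\eps|Z^\eps-Z|+\eps^2(1+|Z^\eps|).
\]
A second use of the two inequalities gives $\sup_t|Z^\eps_t-Z_t-\eps Z'_t|=O(\eps^2)$ in every $L^m$. The estimate for $A^\eps$ follows from \Af, and the last claim from \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Gamma}]
Put $\mathsf z:=r/\sqrt{2\alpha u}$ and $\mathsf a:=\bar\alpha\sqrt{u/(2\alpha)}$. The maximum of a Brownian motion with drift has the law
\[
\Qx(\mx_u>r)=\Phi(\mathsf a-\mathsf z)+e^{\bar\alpha r/\alpha}\Phi(-\mathsf a-\mathsf z).
\]

(i) This function solves $\partial_u=\alpha\partial_{rr}-\bar\alpha\partial_r$. For $r>0$ it vanishes with all its derivatives as $u\downarrow0$. Integration in $u$ gives the equation for $\Gamma$ when $r>0$. Read as an ordinary differential equation in $r$ with the smooth source $\Gamma_s=\Qx(\mx_s>r)$, that equation gives smoothness up to $r=0$. We have $\Pi(s,r)=\int_r^\infty e^{-r'}g(s,r')dr'$. The two sides of the equation for $\Pi$ have the same $r$-derivative, and both vanish as $r\to\infty$.

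(ii) Let $\mathrm{Mi}(x):=\Phi(-x)/\Phi'(x)$ be the Mills ratio. The density of $\mx_u$ at $r$ is
\[
\frac2{\sqrt{2\alpha u}}\,\Phi'(\mathsf z-\mathsf a)\,\big[1-\mathsf a\,\mathrm{Mi}(\mathsf z+\mathsf a)\big].
\]
On $[0,\infty)$ the Mills ratio is decreasing and Lipschitz, and $x\,\mathrm{Mi}(x)<1$. So for $u\le T$ the bracket lies between a positive constant and one, and its $r$-derivative is bounded. The density is thus $\asymp u^{-1/2}e^{-r^2/(4\alpha u)+\bar\alpha r/(2\alpha)}$, and its logarithmic $r$-derivative is $\lesssim1+r/u$ in absolute value. The function $g(s,r)$ is the integral of this density over $u\in(0,s)$.

Likewise, $\Gamma(s,r)$ is the integral of $s-u$ against the density of the first-passage time to $r$. That density is $\asymp ru^{-3/2}e^{-r^2/(4\alpha u)+\bar\alpha r/(2\alpha)}$. By scaling and Laplace's method, for $r>0$,
\begin{gather*}
\int_0^su^{-1/2}e^{-\frac{r^2}{4\alpha u}}du\asymp\frac{\sqrt s}{w^2}e^{-\frac{r^2}{4\alpha s}},\qquad \int_0^sru^{-3/2}e^{-\frac{r^2}{4\alpha u}}du\asymp\frac1we^{-\frac{r^2}{4\alpha s}},\\
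\int_0^s(s-u)ru^{-3/2}e^{-\frac{r^2}{4\alpha u}}du\asymp\frac s{w^3}e^{-\frac{r^2}{4\alpha s}} .
\end{gather*}
These give the three estimates, which extend to $r=0$ by continuity.

(iii) The first claim follows from (ii). If $a=0$, the second follows from $P(s,\Delta)\le\Delta$. If $a>0$, define $r_\eps$ by $\Gamma(s_\eps,r_\eps)=\Delta_\eps$. Since $\ell^{-1}\ln\Delta_\eps\to-1$, the first claim and monotonicity give $r_\eps\to q$. They also give $\Gamma(s_\eps,r_\eps+\eta)=o(\Delta_\eps)$ for every $\eta>0$. It remains to use
\[
e^{-r-\eta}\big(\Gamma(s,r)-\Gamma(s,r+\eta)\big)\le\Pi(s,r)\le e^{-r}\Gamma(s,r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The claims about $\psi$ are clear for $k=1$. For $k=3$, the variables $(T-t)^{-1}\int_t^{\nz_t}p_sds$ are dominated by $\sup_s|p_s|$. They converge to $p_T$ a.s., because $R_T>0$. Doob's inequality and Hunt's lemma give the claims.

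To prove the inequality, first let $k=3$ and put $c:=\eps^\eta$. Let $\bar G$ be $G$ stopped when $|G|$ reaches $\eps^{-1/2}$, and let $f':=(f-c)\vee\sqrt\eps\,|p|$. Then $f'\pm\sqrt\eps\,p\ge0$ and $|\eps\bar G|\le\sqrt\eps$. By the linearity and positivity in Lemma~\ref{lem:complete},
\[
X':=X^{f'}+\eps\bar GX^p\ge0,\qquad dC':=dC^{f'}+\eps\bar G\,dC^p\ge0 .
\]
By the product rule, $X'$ is the surplus of the control $(\theta^{f'}+\eps\bar G\theta^p,C')$ for the benchmark
\[
A':=\int(f'+\eps p\bar G)\,dt-\eps\int X^pd\bar G .
\]
The symmetry $B\mapsto-B$ shows that $\Ex\int_0^Te^{-\rho t}\bar G_t\,dC^p_t=0$. Hence $U(X^{f'}_0;A')\le\EQ\int_{\nz_0}^TD_tf'_tdt$.

Now add a second account with the surplus $c(T-\Gamma(T,r_0))$ and the benchmark $ct+\eps\int\psi\,dB$. Write $A''$ for the sum of the two benchmarks. By \eqref{eq:sub},
\begin{equation}\label{eq:two}
U\big(X^{f'+c}_0;A''\big)\le\EQ\int_{\nz_0}^TD_t(f'_t+c)\,dt+c\,\mathcal K(\eps/c).
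\end{equation}
For every $m$ we have $0\le f'+c-f\le(c+\sqrt\eps\,|p|)^{m+1}f^{-m}$. By \Ap, the time integral of this difference has mean $O(\eps^2)$ under both $\Px$ and $\Qx$. So $X^{f'+c}_0=x+O(\eps^2)$, and the first term on the right of \eqref{eq:two} is $U_0(x)+O(\eps^2)$. Finally,
\[
A''-\int f\,dt-\eps N=\int(f'+c-f)\,dt+\eps\int p(\bar G-G)\,dt+\eps\int X^pd(G-\bar G).
\]
The last two terms vanish outside an event whose probability is $O(\eps^m)$ for every $m$. The supremum norm of the right side therefore has mean $O(\eps^2)$, and \eqref{eq:sub} gives the claim. For $k=1$, use the same argument with $p=0$ and $\psi=h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
(i) Let $w_j(x):=\Ex[(\beta_{v_j}-x)^+;E_j]$, so that $w_0(x)=(b_0-x)^+$. For $j\geq1$, on $E_j$ we have
\[
(\beta_{v_j}-x)^+=(b_j-x)^++\big(\beta_{v_j}-(x\vee b_j)\big)^+ ,
\]
and the last term vanishes on $E_{j-1}\setminus E_j$. Thus
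\[
w_j(x)=e^{-q_j}(b_j-x)^++\Ex\,w_{j-1}\big((x\vee b_j)-\Xi_j\big).
\]
Iteration gives (i).

(ii) Let $m_j(x):=\Px(E_j,\beta_{v_j}>x)$, so that $m_0(x)=\mathbf 1_{\{x<0\}}$. In the same way,
\begin{equation}\label{eq:m}
m_j(x)=\Ex\,m_{j-1}\big((x\vee b_j)-\Xi_j\big)=\min\big\{e^{-q_j},\ \Ex\,m_{j-1}(x-\Xi_j)\big\}.
\end{equation}
Hence $\Px(x_0<0\mid\Xi_n,\dots,\Xi_{j+1})=m_j(x_j)\le e^{-q_j}$, with equality when $x_j<b_j$. Also $\Px(x_0<0)=m_n(b_n)=e^{-r}$. Multiply the identity
\[
x_0^+=b_n+\sum_{j=0}^n(b_j-x_j)^+-\sum_{j=1}^n\Xi_j
\]
by $\mathbf 1_{\{x_0<0\}}$ and take expectations. By (i),
\[
\Ex\Big[\sum_{j=1}^n\Xi_j;\ x_0<0\Big]=b_ne^{-r}+w_n(b_n)=\phi_{k,n}(r).
\]

(iii) Each $b_j$ is the unique root of a strictly monotone equation whose data are continuous in $(r,b_1,\dots,b_{j-1})$. By induction $b_j$ is continuous in $r$, and so is $\phi_{k,n}$. The bound on $b_j$ follows from $e^{-q_j}\le\Px(\beta_{v_j}>b_j)\le e^{-(b_j^+)^2/(2v_j)}$.

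Let $\vartheta$ be a stopping time with the law of $\vartheta_k$. By \eqref{eq:m} and induction, $\Px(\vartheta>v_j,\beta_{v_j}>x)\le m_j(x)$ for all $x$. The events $\{\vartheta>v_n\}$ and $E_n$ have the same probability. So \eqref{eq:phimax} gives $\phi_k\le\phi_{k,n}$. The case $n=1$ is the upper bound $r^k\mathcal I(e^{-r})$.

For the converse, let $a:=r/n$ and $\mathsf j:=\min\{j\ge1:\beta_{v_j}\le b_j\}$, so that $\Px(\mathsf j>j)=e^{-ja}$. Take a standard exponential variable, independent of $\beta$ and known at time zero. Write it as $a(\mathsf j'+\varrho)$ with $\mathsf j'$ an integer and $\varrho\in[0,1)$. Then $\mathsf j'$ and $\varrho$ are independent, and the law of $\mathsf j'$ given $\mathsf j'\ge1$ is that of $\mathsf j$. Therefore
\[
\vartheta:=\big(a(\mathsf j\,\mathbf 1_{\{\mathsf j'\ge1\}}+\varrho)\big)^{2k}
\]
has the law of $\vartheta_k$. It is a stopping time, since $\vartheta\ge v_{\mathsf j}$ on $\{\mathsf j'\ge1\}$. Almost surely, $\{\vartheta>v_n\}=\{\mathsf j'\ge1\}\cap E_{n-1}$.

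This event and $E_n$ are subsets of $E_{n-1}$ of probability $e^{-r}$. Their symmetric difference has probability at most $2(e^{a-r}-e^{-r})\le2a$. By \eqref{eq:phimax} and the Cauchy--Schwarz inequality, $\phi_{k,n}-\phi_k\le r^k\sqrt{2a}$. In particular $\phi_k$ is continuous, as a locally uniform limit. For $n=2$, the same stopping time gives
\[
\phi_k(r)\ge e^{-r/2}\,\Ex[\beta_{v_1};E_1]=e^{-r/2}(r/2)^k\,\mathcal I(e^{-r/2}).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}

Under the assumptions of Theorem~\ref{thm:main}, and with a non-zero exposure at the horizon, a fund that cannot superhedge its ratcheting benchmark pays for basis risk at an almost linear rate. The leading term arises in a final period of length of order $1/\ln(1/\eps)$. There the manager builds a reserve according to the solution of an inverse first-passage problem. The portfolios in the proof attain the leading constant to any prescribed accuracy.

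Some questions remain open. We have no closed form for $\phi_k$, although \eqref{eq:phibounds} bounds it and gives a convergent scheme. We have not estimated the remainder in Theorem~\ref{thm:main}(i), and the convergence may be slow. We also do not know whether the negative moments in \Ap\ can be dropped. It would be interesting to see whether the hedging error from discrete rebalancing produces a similar final period.

\end{document}
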